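\documentclass[reqno]{amsart}
\usepackage{amssymb,enumitem}
\newcommand{\T}{\mathsf T}
\newcommand{\RR}{\mathbb R}
\newcommand{\M}{\mathsf M}
\newcommand{\Mu}{\overline{\mathsf M}}
\newcommand{\Ml}{\underline{\mathsf M}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Ss}{\mathcal S}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\setlist[enumerate]{label={\normalfont(\roman*)}}

\title[Robustness Properties of Adaptive Systems]{Robustness Properties of Adaptive Systems and the Spectral Lines of the Reference Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Model reference adaptive control with the unmodified update law is known to have bounded solutions when the excitation of the reference model is large compared with the disturbance. We show that its robustness in the large depends decisively on the spectral lines of the reference input. The plant has one input and any order, and the controller uses state feedback and a fixed feedforward gain. Let the reference input $r$ be bounded and free of spectral lines, let $d$ be a bounded input disturbance, and let $y_m$ be the model output used in the update law. If the mean of $y_m(r+d)$ is positive, all solutions are uniformly ultimately bounded. If it is negative, the parameters drift from all sufficiently large initial parameter errors. This holds for every adaptation gain and under matched parameter variations of any finite size and any speed. It yields a closed formula for the disturbance margin whenever the means involved exist. In contrast, for plants of order three or more, every persistently exciting reference that is periodic or a finite sum of sinusoids has a finite margin against parameter variations. For a maximal length binary sequence of period $N$ that margin is of exact order $\sqrt N$.
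\end{abstract}

\maketitle

\section{Introduction}

It has long been known that a bounded disturbance can make the parameters of a stable adaptive system drift to infinity \cite{ega79,ioa84,roh85}. Two remedies were developed in the 1980s; see \cite{ann21} for the history. The first changes the update law by adding a dead zone, leakage or projection \cite{pet82,ioa84,ega79}. Recent designs in this line use projection, nonlinear damping or a dead zone to obtain strong guarantees against disturbances and time-varying parameters \cite{sha21,che21,kar23}. The second remedy keeps the update law and relies on persistent excitation, which is obtained by putting enough frequencies into the reference input \cite{boy83,boy86}. Exponential convergence then gives robustness to small perturbations \cite{and83,bod84}, and averaging gives sharp local criteria when the adaptation is slow \cite{kok85,and86}. The basic global result is due to Narendra and Annaswamy \cite{nar86}: all solutions are bounded if the degree of excitation of the reference model exceeds a certain multiple of the disturbance amplitude. First order plants are analyzed in more detail there, and simple time-varying plants in \cite{ann89}.

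Jenkins, Annaswamy, Lavretsky and Gibson \cite{jen18} explained why the local arguments do not become global. Excitation of the reference model does not give exponential stability in the large. In their scalar examples there is an unbounded region in which the feedback gain is high, the plant state is nearly zero, and adaptation almost stops. They concluded that robustness cannot be inferred from exponential stability in the large. This leaves the question of how robust the unmodified system actually is.

We answer this question for the system of \cite{jen18}, which has one input, state feedback and a fixed feedforward gain, when the reference input $r$ is bounded and has no spectral lines. Let $x_m$ be the model state, let $P$ and $Q$ be the matrices of the Lyapunov equation, and put $y_m=B^\T Px_m$. Write $\M$ for the time average, and assume for now that the averages exist. For a bounded input disturbance $d$ we prove that
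\begin{align*}
\M[y_m(r+d)]>0&\quad\Longrightarrow\quad\text{all solutions are uniformly ultimately bounded},\\
\M[y_m(r+d)]<0&\quad\Longrightarrow\quad\text{large parameter errors drift}.
\end{align*}
If $x_m$ has positive power, the supremum of the tolerated disturbance amplitudes is therefore
\begin{equation}\label{eq:Dstar}
D^*=\frac{\M[x_m^\T Qx_m]}{2\,\M[\,|B^\T Px_m|\,]},
\end{equation}
and a disturbance that is uncorrelated with $y_m$ is tolerated whatever its amplitude. These statements hold for every plant order and every adaptation gain. They remain true, with the same $D^*$, when the matched parameters vary by any bounded amount at any speed. Thus an arbitrarily weak reference without spectral lines prevents drift under perturbations that are far outside the range of \cite{nar86}.

The hypothesis on spectral lines cannot be dropped. For plants of order three or more we show that every persistently exciting reference that is periodic, or a finite sum of sinusoids, admits a bounded parameter variation that causes drift. For maximal length binary sequences of period $N$ the tolerated variation is of exact order $\sqrt N$, although the covariance of $x_m$ converges as $N\to\infty$. So the covariance of $x_m$, the usual measure of excitation, does not control this margin.

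The proofs turn the slow region of \cite{jen18} to advantage. A large parameter error, stabilizing or not, confines the plant state to a hyperplane in an averaged sense. A motion in a hyperplane can correlate with an external signal only through $n-1$ spectral lines of that signal. If $y_m$ has no lines, the update law then forces the plant state to be small in mean square, and perturbations proportional to the state lose their effect. Two older ideas are used: the high gain argument for minimum phase plants \cite{fra74,wil84}, and the analysis of excitation through correlation functions \cite{boy83,boy86}.

Section 2 gives the definitions. Section 3 proves the criterion for boundedness and drift, Section 4 constructs drifting solutions for periodic references, Section 5 contains examples, and Section 6 concludes.

\section{Spectral Lines and Boundedness Definitions}

External signals are bounded and measurable on $[0,\infty)$, and are extended to negative times by their value at $0$. The Euclidean norm is $|\cdot|$. A \emph{window} is an interval $I=[t,t+T]$ with $t\ge0$, and
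\[
\av f_I=\frac1T\int_If(\tau)\,d\tau,\qquad \|f\|_I=\av{|f|^2}_I^{1/2}.
\]

\begin{defn}[Means and Spectral Lines] Let $f$ be a real scalar signal and $g$ a vector signal.
\begin{enumerate}
\item The \emph{upper} and \emph{lower means} of $f$ are
\[
\Mu[f]=\limsup_{T\to\infty}\sup_{t\ge0}\av f_{[t,t+T]},\qquad \Ml[f]=-\Mu[-f].
\]
When they agree, their value is the \emph{mean} $\M[f]$. Means of vectors and matrices are taken entrywise.
\item The \emph{line amplitude} of $f$ at $\nu\in\RR$ is
\[
\ell_f(\nu)=\limsup_{T\to\infty}\sup_{t\ge0}\Bigl|\frac1T\int_t^{t+T}f(\tau)e^{-i\nu\tau}d\tau\Bigr|.
\]
The signal has a \emph{spectral line} at $\nu$ if $\ell_f(\nu)>0$. It is \emph{line-free} if it has none.
\item The \emph{line content of order $n$} is $\Lambda_n(f)=\sup_S\sum_{\nu\in S}\ell_f(\nu)$, where $S$ ranges over the sets $S=-S\subset\RR$ with at most $n-1$ elements.
\item $g$ is \emph{uncorrelated} with $f$ if $\M[g(\cdot)f(\cdot-s)]=0$ for every $s\in\RR$.
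\item $g$ is \emph{persistently exciting} {\upshape(PE)} if there are $T,\alpha>0$ such that $\av{gg^\T}_I\succeq\alpha\,\mathrm{Id}$ on every window of length $T$.
\end{enumerate}
\end{defn}

The uniformity in $t$ in (ii) follows \cite{boy83}. Note that $\Lambda_1(f)=0$ for every $f$ and that $\Lambda_2(f)=\ell_f(0)$. For $n\ge3$, $\Lambda_n(f)=0$ means that $f$ is line-free. Every periodic or almost periodic signal is uncorrelated with a line-free one, as is seen by approximating it with finite sums of sinusoids.

The systems below have state $z=(x,\phi)$, where $x$ is the plant state and $\phi$ is the adjustable parameter or its error.

\begin{defn}[Boundedness and Drift] The system
\begin{enumerate}
\item is \emph{bounded in the large} {\upshape(BL)} if there is a $b$ such that for every $\rho>0$ there are $b(\rho)$ and $T(\rho)$, independent of $t_0\ge0$, for which $|z(t_0)|\le\rho$ implies $|z(t)|\le b(\rho)$ for $t\ge t_0$ and $|z(t)|\le b$ for $t\ge t_0+T(\rho)$;
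\item \emph{drifts} if for every $\rho>0$ there is an $R$ such that, on every solution with $|x(t_0)|\le\rho$ and $|\phi(t_0)|\ge R$, $\phi$ is unbounded and $|z(t)|^2/t$ lies between two positive constants for all large $t$.
\end{enumerate}
\end{defn}

\section{Boundedness and Drift in Adaptive Systems}

We first treat a general loop of relative degree one, and then specialize to model reference adaptive control.

\subsection{Minimum Phase Plants of Relative Degree One}

Let $x\in\RR^n$, $\phi\in\RR^p$ and $\Gamma=\Gamma^\T\succ0$, and consider
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=Fx+B(\phi^\T\omega+r+d+\Delta),&\qquad y&=C^\T x,\\
\dot\phi&=-\Gamma\omega\,(y-y_m),&\omega&=Hx+g.
\end{aligned}
\end{equation}
Here $B,C\in\RR^n$, the signals $r,d,y_m,g$ are external, and $\Delta$ is a state dependent perturbation. Put $\kappa=C^\T B$ and $\Pi=\mathrm{Id}-BC^\T/\kappa$, the projection onto $\ker C^\T$ along $B$. We assume the following.
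\begin{enumerate}[label=(A\arabic*)]
\item $(F,B)$ is controllable, $\kappa>0$, and the restriction of $\Pi F$ to $\ker C^\T$ is Hurwitz.
\item There is an $h\in\RR^p$ with $H^\T h=C$ and $h^\T g\equiv0$, so that $y=h^\T\omega$.
\item $y_m$ is Lipschitz, and $|r|,|d|,|y_m|,|\dot y_m|\le\beta$ for some $\beta>0$.
\item $g$ is bounded, Lipschitz and uncorrelated with $y_m$, and $\Ml[(a^\T g)^2]>0$ for every $a\ne0$ with $H^\T a=0$.
\item $\Delta$ is measurable and $|\Delta(t)|\le L|x(t)|$ along the solution, for a constant $L\ge0$.
\end{enumerate}
Assumption (A1) says that the plant has relative degree one and stable zeros. It may be unstable, and no matching condition is imposed. When $g=0$, (A4) only says that the rows of $H$ are independent, so the regressor may omit part of the state. Assumption (A5) covers $\Delta=\vartheta(t)^\T x$ for any measurable $\vartheta$ with $|\vartheta|\le L$. Solutions are absolutely continuous, and we shall see that they cannot escape in finite time.

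\begin{thm}\label{thm:main}
There is a constant $c_*$, depending only on $F,B,C$ and $\beta$, such that under {\upshape(A1)--(A5)} the following hold with $\delta=c_*(1+L)\Lambda_n(y_m)$.
\begin{enumerate}
\item If $\Ml[y_m(r+d)]>\delta$, then \eqref{eq:sys} is BL.
\item If $\Mu[y_m(r+d)]<-\delta$, then \eqref{eq:sys} drifts.
\item If $\Lambda_n(y_m)=0$, then every solution with $|z(t)|\to\infty$ satisfies $\int_{t_0}^t|x|^2=o(t)$ and
\[
\phi^\T\Gamma^{-1}\phi+\frac{(y-y_m)^2}{\kappa}=-2\int_{t_0}^ty_m(r+d)\,d\tau+o(t).
\]
\end{enumerate}
\end{thm}

When $\Lambda_n(y_m)=0$ we have $\delta=0$ for every $L$. Three lemmas are needed. The first introduces an energy $E$, and a function $G$ that controls the mean square of $x$. Write $\eta=\Pi x$, so that $x=\eta+By/\kappa$.

\begin{lem}\label{lem:EG}
There are constants $c_0,c_1>0$ and a quadratic form $\eta^\T P_0\eta$, positive definite on $\ker C^\T$, all depending only on $F,B,C,\beta$, such that
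\[
E=\phi^\T\Gamma^{-1}\phi+\frac{y^2-2yy_m}{\kappa},\qquad G=\eta^\T P_0\eta+c_0h^\T\Gamma^{-1}\phi
\]
satisfy, almost everywhere along solutions,
\begin{align}
|\dot E+2y_m(r+d)|&\le c_1(1+L)(|x|+|x|^2),\label{eq:E}\\
\dot G&\le-|x|^2+c_0\,yy_m.\label{eq:G}
\end{align}
\end{lem}

\begin{proof}
The plant equation splits as
\begin{equation}\label{eq:split}
\dot\eta=\Pi Fx,\qquad \dot y/\kappa=C^\T Fx/\kappa+\phi^\T\omega+r+d+\Delta .
\end{equation}
The terms containing $\phi^\T\omega$ cancel in $\dot E$, leaving
\[
\dot E=2(y-y_m)\bigl(r+d+\Delta+C^\T Fx/\kappa\bigr)-2y\dot y_m/\kappa .
\]
This gives \eqref{eq:E}. By (A1) we can choose $P_0$ with $2\eta^\T P_0\Pi F\eta=-3|\eta|^2$ on $\ker C^\T$. Young's inequality and $|x|^2\le2|\eta|^2+2|B|^2y^2/\kappa^2$ then give a $c_0>0$ with
\begin{equation}\label{eq:W}
\frac{d}{dt}\,\eta^\T P_0\eta\le-|x|^2+c_0y^2 .
\end{equation}
By (A2) the derivative of $h^\T\Gamma^{-1}\phi$ is $-y^2+yy_m$, and \eqref{eq:G} follows.
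\end{proof}

It remains to control the average of $yy_m$ in \eqref{eq:G}. Call a window $I=[t,t+T]$ \emph{far}, for a given solution, if $|z(t)|\ge T^3$. The next lemma says that on a far window with $x$ of moderate size the regressor is, in an averaged sense, orthogonal to $\phi(t)$.

\begin{lem}\label{lem:plane}
For every $K>0$ there are $T_0$ and $c$ with the following property. If $I=[t,t+T]$ is far, $T\ge T_0$ and $\|x\|_I\le K$, then $\phi(t)\ne0$, and $a=\phi(t)/|\phi(t)|$ satisfies
\[
|\av{\psi\,a^\T\omega}_I|\le c\,T^{-1/2}\bigl(\|\psi\|_\infty+\|\dot\psi\|_\infty\bigr)
\]
for every bounded Lipschitz function $\psi$.
\end{lem}

\begin{proof}
Let $T\ge2$, and let $c$ denote constants independent of the window and the solution. We have $\|\omega\|_I\le c$ and $|\dot\phi|\le c(1+|x|^2)$, so
\begin{equation}\label{eq:frozen}
|\phi(\tau)-\phi(t)|\le cT\qquad(\tau\in I).
\end{equation}
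Since $|\dot x|\le c(1+|\phi|)(1+|x|)$, it follows that $\int_I|\dot x|\le cT(|\phi(t)|+T)$. Also $|x|\le K$ at some point of $I$. Hence
\[
T^3\le|z(t)|\le cT(|\phi(t)|+T),
\]
and so $|\phi(t)|\ge T^2/c$ for large $T$.

Normalize $\|\psi\|_\infty+\|\dot\psi\|_\infty=1$, and let $\chi(\tau)=\min\{1,\tau-t,t+T-\tau\}$. By \eqref{eq:split}, $|\phi^\T\omega-\dot y/\kappa|\le c(1+|x|)$. As $\chi$ vanishes at both ends of $I$, integration by parts gives $|\av{\chi\psi\,\phi^\T\omega}_I|\le c$. By \eqref{eq:frozen}, replacing $\phi(\tau)$ with $\phi(t)$ changes this average by at most $cT$. Dividing by $|\phi(t)|$ gives $|\av{\chi\psi\,a^\T\omega}_I|\le c/T$. Finally, $\chi=1$ outside a set of length $2$, so by the Cauchy--Schwarz inequality removing $\chi$ costs at most $cT^{-1/2}$.
\end{proof}

The third lemma is the central step. Nothing is assumed in it about the stability of the loop with frozen parameters, and the solution may contain fast bursts.

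\begin{lem}\label{lem:lines}
Let $f$ be bounded and uniformly continuous, and let $g$ be uncorrelated with $f$. For all $K,\epsilon>0$ there is a $T_0$ such that, for every solution and every far window $I$ of length $T\ge T_0$ with $\|x\|_I\le K$,
\[
|\av{yf}_I|\le\Lambda_n(f)\,\|y\|_I+\epsilon .
\]
\end{lem}

\begin{proof}
Suppose that the inequality fails for a sequence of solutions $(x_k,\phi_k)$ on far windows $I_k$ of lengths $T_k\to\infty$, with $\|x_k\|_{I_k}\le K$. Let $a_k$ be the unit vectors of Lemma \ref{lem:plane}, and define the correlation functions
\[
\varrho_k(s)=\av{x_k(\cdot)f(\cdot-s)}_{I_k}\in\RR^n,\qquad s\in\RR .
\]
They are uniformly bounded and equicontinuous. Passing to a subsequence, $a_k\to a$, $\|y_k\|_{I_k}\to Y$, and $\varrho_k\to\varrho$ locally uniformly, where $\varrho$ is bounded on $\RR$ and
\begin{equation}\label{eq:contra}
|C^\T\varrho(0)|\ge\Lambda_n(f)Y+\epsilon .
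\end{equation}

First, $H^\T a\ne0$. Otherwise $\|a_k^\T Hx_k\|_{I_k}\to0$, and Lemma \ref{lem:plane} with $\psi=a^\T g$ gives $\av{(a^\T g)^2}_{I_k}\to0$, contrary to (A4).

Next we derive two equations for $\varrho$. Let $\sigma$ be smooth with compact support and put $\psi=f*\sigma$. Then $\psi$ and $\dot\psi=f*\sigma'$ are bounded, and $\av{\psi x_k}_{I_k}=\int\varrho_k\sigma$. Since $g$ is uncorrelated with $f$, dominated convergence gives $\av{\psi g}_{I_k}\to0$. Lemma \ref{lem:plane} therefore yields $\int a^\T H\varrho\,\sigma=0$. Now multiply $\Pi\dot x_k=\Pi Fx_k$ by $\chi\psi$, with $\chi$ as in the last proof, integrate by parts and remove $\chi$. The result is
\[
\av{\psi\,\Pi Fx_k+\dot\psi\,\Pi x_k}_{I_k}=O(T_k^{-1/2}),
\]
and in the limit $\int(\Pi F\varrho\,\sigma+\Pi\varrho\,\sigma')=0$. Thus, in the sense of distributions,
\begin{equation}\label{eq:rho}
\Pi(\varrho'-F\varrho)=0,\qquad a^\T H\varrho=0 .
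\end{equation}

The first equation says that $\varrho'-F\varrho$ is a scalar distribution times $B$. In the controller canonical coordinates of $(F,B)$ this means that $\varrho=(\xi,\xi',\dots,\xi^{(n-1)})$ for a bounded scalar function $\xi$. The second equation becomes $q(d/ds)\xi=0$, where $q$ is a real polynomial of degree at most $n-1$. It is nonzero because $H^\T a\ne0$. A solution of such an equation that is bounded on the whole line is a combination of the $e^{i\nu s}$ with $q(i\nu)=0$. Hence
\[
C^\T\varrho(s)=\sum_{\nu\in S}b_\nu e^{i\nu s},
\]
where $S=-S$ has at most $n-1$ elements.

To bound the coefficients, note that for $\Theta>0$
\[
\Bigl|\frac1\Theta\int_{-\Theta}^0C^\T\varrho_k(s)e^{-i\nu s}ds\Bigr|
\le\|y_k\|_{I_k}\,\sup_{\tau\ge0}\Bigl|\frac1\Theta\int_\tau^{\tau+\Theta}f(s)e^{i\nu s}ds\Bigr| .
\]
Letting $k\to\infty$ and then $\Theta\to\infty$ gives $|b_\nu|\le Y\ell_f(-\nu)$. Summing over $S$ we get $|C^\T\varrho(0)|\le\Lambda_n(f)Y$, which contradicts \eqref{eq:contra}.
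\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\lambda_0=c_0|C|\Lambda_n(y_m)$. Since $\Lambda_n(y_m)\le(n-1)\beta$, we can fix $c_*$ so that $c_1(1+L)(\lambda_0+\lambda_0^2)\le2\delta$. Let $\lambda>\lambda_0$. For a window $I=[t,t+T]$ write $X=\|x\|_I$ and $[U]_I=(U(t+T)-U(t))/T$. We claim that on all sufficiently long far windows
\begin{equation}\label{eq:Gwin}
[G]_I\le-\tfrac12(X^2-\lambda^2).
\end{equation}
Let $K=2c_0|C|\beta$. If $X\ge K$, then $c_0\av{yy_m}_I\le X^2/2$. If $X\le K$, Lemma \ref{lem:lines} with $f=y_m$ and $\epsilon=(\lambda^2-\lambda_0^2)/(2c_0)$ gives
\[
c_0\av{yy_m}_I\le\lambda_0X+\tfrac12(\lambda^2-\lambda_0^2)\le\tfrac12(X^2+\lambda^2).
\]
In both cases \eqref{eq:Gwin} follows from \eqref{eq:G}.

Because $X\le\lambda+(X^2-\lambda^2)/(2\lambda)$, inequality \eqref{eq:Gwin} implies
\[
X+X^2\le\lambda+\lambda^2-(2+1/\lambda)[G]_I .
\]
Set $\mu=c_1(1+L)(2+1/\lambda)$ and $U_\pm=E\pm\mu G$. Averaging \eqref{eq:E}, we obtain on all sufficiently long far windows
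\begin{equation}\label{eq:Uwin}
\begin{aligned}
[U_+]_I&\le-2\av{y_m(r+d)}_I+c_1(1+L)(\lambda+\lambda^2),\\
[U_-]_I&\ge-2\av{y_m(r+d)}_I-c_1(1+L)(\lambda+\lambda^2).
\end{aligned}
\end{equation}
Both $U_\pm$ are quadratic forms in $z$ plus linear terms with bounded coefficients, and the form in $U_+$ is positive definite. Moreover $\mu>c_1(1+L)$, so \eqref{eq:E} and \eqref{eq:G} bound $\dot U_+$ from above. Thus for some constant $c_2$, and in the whole state space,
\begin{equation}\label{eq:Ubounds}
U_+\ge|z|^2/c_2-c_2,\qquad|U_\pm|\le c_2(1+|z|^2),\qquad\dot U_+\le c_2 .
\end{equation}
In particular no solution escapes in finite time, and $|z(t)|^2=O(t)$.

\smallskip\noindent\emph{Proof of} (i). Take $\lambda$ close to $\lambda_0$ and then $T$ large. By \eqref{eq:Uwin} there is an $\epsilon_0>0$ such that $[U_+]_I\le-\epsilon_0$ on every far window of length $T$. Let $t_j=t_0+jT$ and $\bar U=c_2(1+T^6)$. If $[t_j,t_{j+1}]$ is not far, then $U_+(t_j)\le\bar U$, and so $U_+(t_{j+1})\le\bar U+c_2T$. By induction,
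\begin{equation}\label{eq:iterate}
U_+(t_j)\le\max\{U_+(t_0)-\epsilon_0jT,\ \bar U+c_2T\}.
\end{equation}
Between these times $U_+$ increases by at most $c_2T$. With \eqref{eq:Ubounds} this proves BL.

\smallskip\noindent\emph{Proof of} (ii). Choose $\lambda$, $T$ and $\epsilon_0>0$ so that $[U_-]_I\ge\epsilon_0$ on every far window of length $T$, and define $t_j$ and $\bar U$ as before. If $|x(t_0)|\le\rho$ and $|\phi(t_0)|$ is large, then $U_-(t_0)>\bar U$. A window that starts with $U_->\bar U$ is far. By induction, $U_-(t_j)>\bar U+\epsilon_0jT$ for all $j$, so $|z(t_j)|^2$ grows at least linearly. The same then holds at all large times, by \eqref{eq:Ubounds} and the inequality $U_+(t)\ge U_+(t_{j+1})-c_2T$ for $t\in[t_j,t_{j+1}]$.

By \eqref{eq:G}, $\dot G\le-|x|^2/2+K^2/8$, while $G\ge-c_0|\Gamma^{-1}h||\phi|\ge-O(\sqrt t)$. Hence $\int_{t_0}^t|x|^2=O(t)$. So $x$ is bounded along a sequence of times tending to infinity, and along that sequence $|\phi|\to\infty$.

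\smallskip\noindent\emph{Proof of} (iii). Now $\lambda>0$ is arbitrary. Fix $T$ for which \eqref{eq:Gwin} holds. All windows of length $T$ that start late enough are far. Summing \eqref{eq:Gwin} over consecutive windows and using $G\ge-O(\sqrt t)$ gives $\limsup t^{-1}\int_{t_0}^t|x|^2\le\lambda^2$. Therefore $\int_{t_0}^t|x|^2=o(t)$, and also $\int_{t_0}^t|x|=o(t)$. Integrating \eqref{eq:E} gives the formula, whose left side is $E+y_m^2/\kappa$.
\end{proof}

\subsection{Model Reference Adaptive Control}

Let $A\in\RR^{n\times n}$ be Hurwitz, let $(A,B)$ be controllable, and let $A^\T P+PA=-Q$ with $Q=Q^\T\succ0$. The system of \cite{jen18}, with perturbations added, is
\begin{equation}\label{eq:mrac}
\begin{aligned}
\dot x&=Ax-B\theta^\T x+B(u+d+\Delta),&\qquad u&=\hat\theta^\T x+r,\\
\dot x_m&=Ax_m+Br,&\dot{\hat\theta}&=-\Gamma x\,e^\T PB,
\end{aligned}
\end{equation}
where $e=x-x_m$, the signals $r$ and $d$ are bounded, and $|\Delta|\le L|x|$. The model trajectory $x_m$ is fixed. Put
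\[
\phi=\hat\theta-\theta,\qquad C=PB,\qquad y_m=C^\T x_m,\qquad V=e^\T Pe+\phi^\T\Gamma^{-1}\phi .
\]
Then \eqref{eq:mrac} is \eqref{eq:sys} with $F=A$, $H=\mathrm{Id}$, $g=0$ and $h=C$. Assumption (A1) holds because $\kappa=B^\T PB>0$, and because for $\eta\in\ker C^\T$ we have $\eta^\T P\Pi=\eta^\T P$ and hence $2\eta^\T P\Pi A\eta=-\eta^\T Q\eta$.

Let $v(\nu)=(i\nu\,\mathrm{Id}-A)^{-1}B$ and $W(\nu)=C^\T v(\nu)$. The Lyapunov equation gives $2\operatorname{Re}W=v^*Qv>0$. Averaging the model equation against $e^{-i\nu t}$, and averaging the derivative of $x_m^\T Px_m$, we find
\begin{equation}\label{eq:model}
\ell_{y_m}(\nu)=|W(\nu)|\,\ell_r(\nu),\qquad 2\av{ry_m}_I=\av{x_m^\T Qx_m}_I+O(1/T).
\end{equation}

\begin{thm}\label{thm:mrac}
Suppose that $\Lambda_n(r)=0$. That is, $r$ is line-free, or $n=2$ and $\M[r]=0$, or $n=1$. For every $\Gamma\succ0$ and every $L\ge0$ the following hold for \eqref{eq:mrac}.
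\begin{enumerate}
\item The system is BL if $\Ml[y_m(r+d)]>0$, and it drifts if $\Mu[y_m(r+d)]<0$. In particular, if $\Ml[|x_m|^2]>0$, it is BL for every bounded $d$ that is uncorrelated with $y_m$.
\item Suppose that the two means in \eqref{eq:Dstar} exist and are positive. The system is BL for every $d$ with $\|d\|_\infty<D^*$. For $d=-D\operatorname{sgn}y_m$ with $D>D^*$ it drifts, and on the drifting solutions
\[
\frac{V(t)}t\to2\,\M[|y_m|]\,(D-D^*),\qquad\frac1t\int_{t_0}^t|x|^2\to0 .
\]
\item If $\Delta=0$, then {\upshape(i)} remains true when any bounded $w(t)\in\RR^n$ that is uncorrelated with $y_m$ is added to $\dot x$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of {\normalfont(i)}]
By \eqref{eq:model}, $\Lambda_n(y_m)=0$, so Theorem \ref{thm:main} applies with $\delta=0$. If $\M[y_md]=0$, then $2\Ml[y_m(r+d)]=\Ml[x_m^\T Qx_m]$.
\let\qed\relax\end{proof}

\begin{proof}[Proof of {\normalfont(ii)}]
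By \eqref{eq:model}, $\M[ry_m]=D^*\M[|y_m|]$. If $|d|\le D$, then $y_m(r+d)\ge ry_m-D|y_m|$, with equality for $d=-D\operatorname{sgn}y_m$. Boundedness and drift now follow from (i). Since $\Pi e$ and $B$ are $P$-orthogonal,
\[
e^\T Pe=(\Pi e)^\T P\,\Pi e+(y-y_m)^2/\kappa .
\]
Theorem \ref{thm:main}(iii) and \eqref{eq:W} give $|\eta|^2=o(t)$, so the first term on the right is $o(t)$. Both limits follow from Theorem \ref{thm:main}(iii).
\let\qed\relax\end{proof}

\begin{proof}[Proof of {\normalfont(iii)}]
Let $\dot g=\Pi Ag+\Pi w$ with $g(0)=0$. Then $g$ lies in $\ker C^\T$ and is the convolution of $w$ with an exponentially decaying kernel. So it is bounded, Lipschitz and, by dominated convergence, uncorrelated with $y_m$. The variable $\tilde x=x-g$ satisfies \eqref{eq:sys} with $\omega=\tilde x+g$ and with $d$ replaced by $d+C^\T(Ag+w)/\kappa$. The added term does not change the upper or lower mean of $y_m(r+d)$.
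\end{proof}

\begin{rem}
In the slow region of \cite{jen18} the plant state is nearly zero and the model following error is nearly $-x_m$. Part {\upshape(ii)} shows that the drifting solutions have the same behavior, in mean square, for plants of any order.
\end{rem}

For additive disturbances the roles of $r$ and $d$ can be exchanged. The reference may have lines if the disturbance has none.

\begin{thm}\label{thm:dual}
In \eqref{eq:mrac} let $\Delta=0$ and let $x_m$ be PE. Let $d$ be bounded and uniformly continuous, with $\Lambda_n(d)=0$ and $\Ml[y_md]\ge0$. Then the system is BL, whatever the amplitude of $d$.
\end{thm}

\begin{proof}
We have $\dot V=-e^\T Qe+2(y-y_m)d$. This is bounded above, and there is a $K$ such that $[V]_I\le-1$ whenever $\|x\|_I\ge K$. By PE there is an $\alpha>0$ with $\av{(a^\T x_m)^2}_I\ge\alpha$ for all unit vectors $a$ and all sufficiently long windows.

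Let $\epsilon>0$, and let $I$ be a sufficiently long far window with $\|x\|_I\le K$. Lemma \ref{lem:plane} with $\psi=a^\T x_m$ gives
\[
\|e\|_I^2\ge\av{(a^\T x-a^\T x_m)^2}_I\ge\alpha-2\epsilon .
\]
Lemma \ref{lem:lines} with $f=d$ gives $\av{yd}_I\le\epsilon$, and by hypothesis $\av{y_md}_I\ge-\epsilon$. Hence $[V]_I\le-\lambda_{\min}(Q)(\alpha-2\epsilon)+4\epsilon$, which is negative for small $\epsilon$. The induction that gave \eqref{eq:iterate} now applies to $V$.
\end{proof}

The condition $\Ml[y_md]\ge0$ is automatic when $d$ is line-free and $r$ is periodic or a finite sum of sinusoids.

\section{Lack of Unlimited Robustness for Periodic Reference Inputs}

Let $L^*\in[0,\infty]$ be the supremum of the $L$ for which every solution of \eqref{eq:mrac} with $d=0$ and $|\Delta|\le L|x|$ is bounded, for every initial time and state. Any such $\Delta$ can be written as $\vartheta(t)^\T x$ with $|\vartheta|\le L$, by taking $\vartheta=\Delta x/|x|^2$ where $x\ne0$. Thus $L^*$ is the margin against variations of $\theta$ in time. By Theorem \ref{thm:mrac}, $L^*=\infty$ when $\Lambda_n(r)=0$ and $x_m$ is PE.

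We now construct solutions on which the plant follows one spectral line of the model, while $\phi$ grows in a direction orthogonal to that motion. The plant state does not become small, so parameter variations keep their effect. Constants are counted as sinusoids of frequency zero. For a finite sum of sinusoids $\psi$, let $\X[\psi]$ be the steady state solution of $\dot x=Ax+B\psi$, and let $\Y[\psi]=C^\T\X[\psi]$.

\begin{thm}\label{thm:periodic}
Let $r$ be bounded and periodic, or a finite sum of sinusoids.
\begin{enumerate}
\item Suppose that $r$ has lines at two distinct frequencies $\nu,\nu'\ge0$, and that $\{\nu,-\nu\}$ has at most $n-1$ elements. Let $r_1$ be the component of $r$ at frequency $\nu$, and put
\[
x_1=\X[r_1],\qquad y_2=y_m-C^\T x_1,\qquad J(t)=\Gamma\int_0^tx_1y_2\,d\tau .
\]
Then
\begin{equation}\label{eq:L1}
L^*\le L_1:=\frac{\|r-r_1\|_\infty}{\min_t|x_1(t)|}+\|J\|_\infty<\infty .
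\end{equation}
More precisely, for every $L>L_1$ there is a solution with $d=0$ and $|\Delta|\le L|x|$ on which $x$ is bounded and $|\phi(t)|/\sqrt t$ has a positive limit.
\item If $x_m$ is PE, then $L^*=\infty$ if and only if $\Lambda_n(r)=0$. In particular $L^*<\infty$ for all $n\ge3$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of {\normalfont(i)}]
Let $\Ss$ be the span of the real and imaginary parts of $v(\nu)$, and define $\Ss'$ from $v(\nu')$ in the same way. In controller canonical coordinates $v(\nu)$ is a nonzero multiple of $(1,i\nu,\dots,(i\nu)^{n-1})$. So any $n$ of these vectors at distinct frequencies are independent. It follows that $\Ss'\not\subset\Ss$, and that $x_1$ is a nonzero constant or traces a nondegenerate ellipse in $\Ss$. In particular $\min|x_1|>0$.

Up to an exponentially decaying term, $y_2$ is periodic or a finite sum of sinusoids. If $k$ is the product of $y_2$ with a sinusoid, then $\M[k]$ exists and $k-\M[k]$ has a bounded primitive. In the periodic case this is seen by summing a geometric series over the periods. Since $y_2$ has no line at $\nu$, we have $\M[x_1y_2]=0$, and so $J$ is bounded.

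Consider the linear map
\[
\mathcal F(\psi)=\Gamma\,\M\bigl[\X[\psi]\,y_2-x_1\Y[\psi]\bigr].
\]
If $\psi$ has frequency $\nu$, only the second term contributes. As $W(\nu)\ne0$, $\Y[\psi]$ is then an arbitrary sinusoid of that frequency, and these $\psi$ are mapped onto $\Gamma\Ss$. If $\psi$ has frequency $\nu'$, only the first term contributes. As $y_2$ has a line at $\nu'$, these $\psi$ are mapped onto $\Gamma\Ss'$. The range of $\mathcal F$ therefore has dimension greater than $\dim\Ss$, and there is a $\psi_1$ with
\[
b_1:=\mathcal F(\psi_1)\in\Ss^\perp\setminus\{0\}.
\]
Because $\Gamma\succ0$, we have $\RR^n=\Gamma\Ss\oplus\Ss^\perp$. So there is also a $\psi_2$ with
\[
b_2:=\mathcal F(\psi_2)-\Gamma\,\M\bigl[\X[\psi_1]\Y[\psi_1]\bigr]\in\Ss^\perp .
\]

For $t\ge1$ put $\bar u=r_1+t^{-1/2}\psi_1+t^{-1}\psi_2$, and let $x$ solve $\dot x=Ax+B\bar u$. Let $\phi$ be a primitive of $-\Gamma x(y-y_m)$, and \emph{define} $\Delta=\bar u-r-\phi^\T x$. Then $(x,\phi)$ solves \eqref{eq:mrac} with $d=0$, and it remains to bound $\Delta$. Since $A$ is Hurwitz,
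\[
x=x_1+t^{-1/2}\X[\psi_1]+t^{-1}\X[\psi_2]+O(t^{-3/2}),
\]
and hence
\begin{align*}
\Gamma^{-1}\dot\phi={}&x_1y_2+t^{-1/2}\bigl(\X[\psi_1]y_2-x_1\Y[\psi_1]\bigr)\\
&+t^{-1}\bigl(\X[\psi_2]y_2-x_1\Y[\psi_2]-\X[\psi_1]\Y[\psi_1]\bigr)+O(t^{-3/2}).
\end{align*}
Each bracket differs from its mean by a function with a bounded primitive. Integrating by parts, and choosing the constant of integration, we get
\[
\phi(t)=2\sqrt t\,b_1+(\log t)\,b_2+J(t)+o(1).
\]
The vectors $b_1$ and $b_2$ are orthogonal to $x_1(t)$, so
\begin{equation}\label{eq:Delta}
\Delta=-(r-r_1)-J^\T x-2b_1^\T\X[\psi_1]+o(1).
\end{equation}
The third term can be made as small as we like by scaling $\psi_1$ down before choosing $\psi_2$. Also $|x|\ge\min|x_1|-o(1)$. Given $L>L_1$, we thus obtain $|\Delta|\le L|x|$ from some time $t_0$ on, and we start the solution there. On it $|\phi|/\sqrt t\to2|b_1|$.
\let\qed\relax\end{proof}

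\begin{proof}[Proof of {\normalfont(ii)}]
If $\Lambda_n(r)=0$, apply Theorem \ref{thm:mrac}. Otherwise $r$ has a line at some $\nu\ge0$ for which $\{\nu,-\nu\}$ has at most $n-1$ elements. If it had no lines other than $\pm\nu$, then $x_m$ would approach the proper subspace $\Ss$ and would not be PE. So (i) applies. Finally, if $x_m$ is PE then $r$ has at least one line, and so $\Lambda_n(r)>0$ for $n\ge3$.
\end{proof}

\begin{rem}
The bounded signal \eqref{eq:Delta} can also be read as an additive disturbance. Let $r=r_1+\epsilon r_2$, with sinusoids $r_1$ and $r_2$ at frequencies $\nu$ and $\nu'$ as in {\upshape(i)}, and let $x_m$ be in steady state. Then a disturbance of size $O(\epsilon)$ produces an unbounded solution, while the right side of \eqref{eq:Dstar} has a positive limit as $\epsilon\to0$. So the formula for $D^*$ also fails without a hypothesis on the lines.
\end{rem}

\section{Examples}

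\subsection{Plants of Low Order}
For $n=1$ and a nonzero constant reference $\bar r$, Theorem \ref{thm:mrac} gives the expected value $D^*=|\bar r|$. The open-loop reference model example in \cite{jen18} has $A=-1$, $B=P=\Gamma=1$ and $\bar r=3$. There the disturbance $d\equiv-D$ with $D>3$ gives $V(t)\sim6(D-3)t$ on the drifting solutions. For $n\le2$ and $r=\bar r\sin\nu t$ with $\bar r,\nu>0$,
\[
D^*=\frac\pi4\,\bar r\,\cos\bigl(\arg W(\nu)\bigr).
\]

\subsection{A Line-Free Reference}
Let $\alpha$ be irrational and let $r(t)=\cos(2\pi\alpha k^2)$ for $k\le t<k+1$. Weyl's differencing argument gives, for every real $\gamma$,
\[
\Bigl|\sum_{k=0}^{N-1}e^{2\pi i(\alpha k^2+\gamma k)}\Bigr|^2\le N+2\sum_{j=1}^{N-1}\min\Bigl\{N,\frac1{|\sin2\pi\alpha j|}\Bigr\}.
\]
The right side is $o(N^2)$, by equidistribution of $2\alpha j$ modulo one. The frequency and the starting point of a window affect only $\gamma$ and a bounded factor. Hence $r$ is line-free.

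The points $(2\alpha k,\alpha k^2)$ form an orbit of the map $(s_1,s_2)\mapsto(s_1+2\alpha,s_2+s_1+\alpha)$ of the torus. This map is uniquely ergodic \cite{fur61}, so averages of continuous functions along its orbits converge uniformly to their Lebesgue integrals. Up to a decaying term, $x_m(k+s)$ is a continuous function of the $k$th point and of $s\in[0,1]$. So both means in \eqref{eq:Dstar} exist. Integrating $Br=\dot x_m-Ax_m$ against $\sin\pi(t-k)$ over $[k,k+1]$ gives
\begin{equation}\label{eq:power}
r(k)^2\le c\int_k^{k+1}|x_m|^2,
\end{equation}
with $c$ depending only on $A$ and $B$. As $\M[r^2]=1/2$, \eqref{eq:power} and \eqref{eq:model} show that both means are positive. All of Theorem \ref{thm:mrac} therefore applies, in every order $n$, to any nonzero multiple of $r$.

\subsection{Maximal Length Binary Sequences}
Let $r_N$ be the $\pm1$ signal, constant on unit intervals, generated by a maximal length shift register sequence of period $N=2^j-1$. The discrete Fourier transform of such a sequence has modulus $1$ at frequency zero and $\sqrt{N+1}$ at all other frequencies \cite{gol67}. The next result shows that the dependence of $\delta$ on $L$ and $\Lambda_n$ in Theorem \ref{thm:main} is of the right order.

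\begin{cor}
Let $n\ge3$, $r=r_N$ and $x_m(0)=0$. There is a $c>0$, depending only on $A,B,Q,\Gamma$, such that $c^{-1}\sqrt N\le L^*\le c\sqrt N$ for all large $N$.
\end{cor}

\begin{proof}
The lines of $r_N$ lie at the frequencies $\nu_k=2\pi k/N$, with $\ell_r(0)=1/N$ and
\begin{equation}\label{eq:prbs}
\ell_r(\nu_k)=\frac{\sqrt{N+1}}N\,\Bigl|\frac{\sin(\nu_k/2)}{\nu_k/2}\Bigr|\qquad(k\ne0).
\end{equation}
So $\Lambda_n(y_m)=O(N^{-1/2})$ by \eqref{eq:model}. The bound $\beta$ can be taken independent of $N$. By \eqref{eq:model} and \eqref{eq:power}, $\M[ry_m]$ has a positive lower bound independent of $N$. Theorem \ref{thm:main}(i) now gives the lower estimate.

For the upper estimate apply Theorem \ref{thm:periodic}(i) with some $\nu=\nu_k\in[1,3]$. Both $\min|x_1|$ and $\max|x_1|$ are then of exact order $N^{-1/2}$, while $r-r_1$ and $y_2$ are bounded uniformly in $N$. Apart from a uniformly decaying term, $x_1y_2$ has period $N$ and mean zero. So $\|J\|_\infty=O(N\cdot N^{-1/2})$, and \eqref{eq:L1} gives $L^*=O(\sqrt N)$.
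\end{proof}

By \eqref{eq:prbs}, the covariance $\M[x_mx_m^\T]=\sum_k\ell_r(\nu_k)^2v(\nu_k)v(\nu_k)^*$ converges, as a Riemann sum, to a positive definite matrix. The margin grows because the same power is spread over more lines.

\subsection{Following a Given Command}
A command $r_0$ that is a finite sum of sinusoids can be combined with a small line-free signal $r$. Let $x_m$ be the model response to $r$ alone, and assume $\Ml[|x_m|^2]>0$. Write $x_0=\X[r_0]=Z\zeta$, where the PE vector $\zeta$ lists the sines, cosines and constant that occur in $r_0$. Use
\[
\omega=\begin{bmatrix}x-x_0\\ \zeta\end{bmatrix},\qquad u=\hat\theta^\T\omega+r_0+r,\qquad\dot{\hat\theta}=-\Gamma\omega\,C^\T(x-x_0-x_m)
\]
on the plant $\dot x=Ax-B\theta(t)^\T x+B(u+d)$. The pair $(x-x_0,\hat\theta)$ satisfies \eqref{eq:sys} with $H=[\mathrm{Id}\ \ 0]^\T$, $g=(0,\zeta)$, $\Delta=-\theta^\T(x-x_0)$ and disturbance $d-\theta^\T x_0$. Assumptions (A1)--(A5) hold. By Theorem \ref{thm:main} the loop is BL for all almost periodic $\theta(\cdot)$ and $d$, of any amplitude. If $\theta$ is constant and $d=0$, the usual Lyapunov argument with parameter error $\hat\theta-(\theta,Z^\T\theta)$ gives $x-x_0-x_m\to0$. The residual $x_m$ can be made as small as desired by scaling $r$.

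\section{Conclusions}

For single-input model reference adaptive control with state feedback, a fixed feedforward gain and a line-free reference, the sign of one correlation separates boundedness in the large from parameter drift. This gives the disturbance margin in closed form when the means exist, and an infinite margin against matched parameter variations. In order three or more, persistently exciting periodic references have only a finite margin against such variations.

Some questions are not settled here. The criterion says nothing in the borderline case $\Ml[y_m(r+d)]\le0\le\Mu[y_m(r+d)]$. Lemma \ref{lem:lines} is proved by compactness, so the ultimate bound is not explicit, and it may be large when the reference is weak. The exact margins when $\Lambda_n(r)>0$ remain open, as do the cases of an adapted feedforward gain, several inputs, and closed-loop reference models.

\end{document}
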